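\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{On the cost of residual fertility in the Sterile Insect Technique: asymptotically optimal releases near the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Sterile Insect Technique (SIT) model of Aronna and Dumont, in which a fraction $\epsilon$ of the released males is fertile. For $\epsilon$ below the inverse of the basic offspring number $\cN_F$, these authors eliminate the wild population with finitely many sterile males, by means of periodic releases adjusted to regular measurements. Assuming that the parameters and a bound on the initial population are known, we give an explicit periodic release law for which further measurements are optional. It eliminates the population for all $\epsilon\le\cN_F^{-1}$, threshold included, with releases bounded independently of $\epsilon$ and of the initial state.

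Our main result is that this law is asymptotically optimal as $\epsilon$ increases to $\cN_F^{-1}$, the other parameters and a positive initial state being fixed. The least total number of sterile males with which releases of a given period can achieve elimination is an explicit constant divided by $1-\epsilon\cN_F$, up to a logarithmic remainder, and the law attains this value up to such a remainder. We obtain corresponding results for unrestricted release times, for suppression to a low positive level, and for a cost that includes the duration of the campaign.
\end{abstract}

\section{Introduction}

In the Sterile Insect Technique (SIT), irradiated males are released so that wild females waste their matings. Irradiation is seldom perfect, and some of the released males stay fertile. A program therefore needs to know how much residual fertility is tolerable, and how many more insects it will have to rear because of it.

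Aronna and Dumont \cite{AD} addressed the first question by adding a residual fertility $\epsilon$ to the sex-structured model of \cite{BCDV}. They identified the threshold $\epsilon=\cN_F^{-1}$, where $\cN_F$ is the basic offspring number. Below it, their main control results \cite[Theorems 2 and 3]{AD} give exponential elimination with a finite total release, when males are released every $\tau$ days and the wild population is measured every $p\tau$ days. They studied the second question by simulating several strategies.

Thresholds for residual fertility have since been obtained in other models, some of which include re-mating \cite{DO,Courtois}. For fully sterile males, feedback laws for a model with an aquatic stage are given in \cite{ABAC,Bliman}, open-loop programs are optimized numerically in \cite{BCDV2}, and optimal continuous releases are characterized in \cite{ADPV} for a reduced model with a single wild compartment. To our knowledge, the least total release has not been determined, even asymptotically, for the model of \cite{AD}.

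We strengthen the control results of \cite{AD} in two ways. First, Theorem \ref{th:law} gives a release law that works for all $\epsilon\le\cN_F^{-1}$ and all positive mortality rates. Once the parameters and a bound on the initial state are known, measurements may be made at any of the release dates, or never. Second, we compare this law with \emph{all} strategies. Fix a positive initial wild population and all parameters other than $\epsilon$. By Theorem \ref{th:elim}, for $\epsilon<\cN_F^{-1}$ the least total release that achieves elimination is
\begin{equation}\label{main}
J_{\min}(\epsilon)=\frac{4\chi\,\mu_S M_w^*}{\gamma\,\mu_F\ln\cN_F}\;
\frac{(1-\epsilon)\cN_F}{1-\epsilon\cN_F}
+O\Big(\ln\frac{2}{1-\epsilon\cN_F}\Big).
\end{equation}
Here $M_w^*$ is the wild male equilibrium, $\gamma$ is the competitiveness of the sterile males, and $\mu_S,\mu_F$ are the death rates of sterile males and of females. The factor $\chi$ is
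\begin{equation}\label{chi}
\chi=\frac{2(\cosh(\mu_S\tau)-1)}{(\mu_S\tau)^2}\ \text{ for releases every $\tau$ days},\qquad
\chi=1\ \text{ for unrestricted releases}.
\end{equation}
Our law attains \eqref{main}. The continuous linear and nonlinear feedback laws of \cite{AD} exceed it by an unbounded factor as $\epsilon\uparrow\cN_F^{-1}$ (Remark \ref{rem:compare}). Formula \eqref{main} follows from Theorem \ref{th:cost}, which also allows a positive target and a price on time. These estimates are asymptotic: they identify the optimum when $\epsilon$ is near the threshold and the target is low.

Two ideas in the construction come from earlier work. Averaging the reciprocal of the sterile population over a period, which produces $\chi$, is used in \cite{BCDV,AD} for releases of constant size. Computing releases from a guaranteed upper estimate of the state, with or without new data, is done by Bliman \cite{Bliman} for a monotone model with continuous releases. The present model is not monotone, and we use a family of invariant regions instead. The lower bound is a verification argument in the style of dynamic programming, with a correction for the varying sex ratio.

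The paper is organized as follows. Section 2 recalls the model and gives estimates that hold whatever the releases. The release law is built in Section 3. In Section 4 we compute its cost, prove the matching lower bound, and solve a special case exactly. Section 5 evaluates the leading term for \emph{Aedes albopictus}, and Section 6 concludes.

\section{The SIT model with residual fertility}

Let $M$, $F$ and $M_S$ be the numbers of wild males, wild females and sterile males. The model of \cite{AD} is
\begin{equation}\label{model}
\left\{\begin{aligned}
\frac{dM}{dt}&=r\rho\,\frac{F(M+\epsilon\gamma M_S)}{M+\gamma M_S}\,e^{-\beta(M+F)}-\mu_MM,\\
\frac{dF}{dt}&=(1-r)\rho\,\frac{F(M+\epsilon\gamma M_S)}{M+\gamma M_S}\,e^{-\beta(M+F)}-\mu_FF,\\
\frac{dM_S}{dt}&=\Lambda-\mu_SM_S.
\end{aligned}\right.
\end{equation}
The sex ratio $r$ lies in $(0,1)$ and $\epsilon$ in $[0,1)$. The fecundity $\rho$, the competition coefficient $\beta$, the competitiveness $\gamma$ and the death rates $\mu_M,\mu_F,\mu_S$ are positive. We set
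\[
\cN_F\coloneqq\frac{(1-r)\rho}{\mu_F},\qquad \cN_M\coloneqq\frac{r\rho}{\mu_M},\qquad a\coloneqq\frac{\cN_M}{\cN_M+\cN_F},
\]
and assume $\cN_F>1$. The wild equilibrium is $(M_w^*,F_w^*)=\beta^{-1}\ln\cN_F\,(a,1-a)$.

A \emph{protocol} is a locally finite nonnegative measure $\Lambda$ on $[0,\infty)$. It is \emph{$\tau$-impulsive} if it consists of instantaneous releases of $\tau\Lambda_n\ge0$ males at the dates $n\tau$, $n\in\mathbb N$. A feedback strategy produces a protocol along each trajectory, so lower bounds over all protocols apply to feedback strategies too. \emph{Elimination} means $(M,F)\to(0,0)$.

\subsection{Rescaled system}

From now on, time $t$ is measured in units of $1/\mu_F$. Put
\begin{gather*}
u=\frac{\beta M}{a},\qquad v=\frac{\beta F}{1-a},\qquad s=\frac{\beta\gamma M_S}{a},\\
k=\frac{\mu_M}{\mu_F},\qquad \mu=\frac{\mu_S}{\mu_F},\qquad T=\mu_F\tau,\qquad
\delta=1-\epsilon\cN_F,\qquad A=(1-\epsilon)\cN_F.
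\end{gather*}
The wild equilibrium is $u=v=\ln\cN_F$, and \eqref{model} gives
\begin{equation}\label{uv}
u'=k(qv-u),\qquad v'=(q-1)v,\qquad q\coloneqq e^{-X}(1-\delta+Ah),
\end{equation}
where $X\coloneqq au+(1-a)v$ and $h\coloneqq u/(u+s)$. The difference $d=u-v$ and the ratio $z=u/v$ satisfy
\begin{equation}\label{dz}
d'=-kd+(k-1)(q-1)v,\qquad z'=-k(z-1)+(q-1)(k-z).
\end{equation}
We always have $0\le q\le\cN_Fe^{-X}$. When $\delta\ge0$ we also have $\cN_F-1\le A\le\cN_F$ and
\begin{equation}\label{q}
-Ahe^{-X}\le 1-q\le\delta+X-Ahe^{-X}.
\end{equation}
If there are no sterile males before the campaign, the number $J(t)$ of males released during $[0,t)$ obeys
\begin{equation}\label{balance}
\frac{\beta\gamma}{a}J(t)=s(t^-)+\mu\int_0^ts.
\end{equation}

The letter $C$ denotes positive constants that may change from line to line. They may depend on the parameters other than $\epsilon$, on $\tau$, on the initial wild state, and on the design constants $\nu,K,y_0$ introduced below. They never depend on $\epsilon$, on the protocol, on time or on the target.

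\subsection{Estimates valid for every protocol}

Let $u(0),v(0)>0$. Since $qv\le\cN_Fve^{-(1-a)v}\le\cN_F/(1-a)$, equations \eqref{uv} give $0<u,v\le C$.

Suppose first that $\epsilon\cN_F>1$. The identity $(u-kv)'=k(v-u)$ shows that $\int_0^t(X-v)=a\int_0^t(u-v)$ is bounded. Integrating $(\ln v)'=q-1\ge\ln q\ge\ln(\epsilon\cN_F)-X$, we get $\int_0^tv\ge t\ln(\epsilon\cN_F)-C$.

Suppose next that $0\le\delta\le\frac12\min\{1,k\}$. Then $q\ge e^{-X}/2\ge1/C$ and $z'\ge kq-(k+\cN_F)z$, so $z\ge1/C$. Whenever $z\ge2\cN_F$, we have $q/z\le1/2$ and $X\le u$. At such times, by \eqref{q},
\[
u'\le-\frac k2u,\qquad (\ln z)'=k\Big(\frac qz-1\Big)+1-q\le-\frac k2+\delta+u\le u.
\]
Hence $\ln z+2u/k$ is nonincreasing while $z\ge2\cN_F$. Since $u$ is bounded, $z\le C$. We have proved the following.

\begin{prop}\label{prop:apriori}
Let $M(0),F(0)>0$. For every protocol, $u,v\le C$. Moreover:
\begin{itemize}
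\item[(i)] if $\epsilon>\cN_F^{-1}$, then $\liminf_{t\to\infty}\frac1t\int_0^tv\ge\ln(\epsilon\cN_F)$, so elimination is impossible;
\item[(ii)] if $0\le\delta\le\frac12\min\{1,k\}$, then $1/C\le z\le C$.
\end{itemize}
\end{prop}

Item (i) is a time-averaged form of the bound on equilibria in \cite[Proposition 2]{AD}. In the rest of the paper we assume $0\le\epsilon\le\cN_F^{-1}$, that is, $0\le\delta\le1$.

\section{Impulsive releases with optional measurements}

The law is motivated by the approximation $-v'/v\approx\delta+v-Av/s$, which is reasonable when $u\approx v$ is small. Thus $\delta+v$ is the decay rate that infinite releases would give, and $Av/s$ is the part given up to save males. The number of males spent per unit decrease of $\ln v$ is smallest when one half is given up. We turn this into a law valid for all states. The proofs do not use the approximation.

Fix a weight $\nu\ge0$, which will be the price of time. The choice $\nu=0$ is appropriate when only the number of males matters. Fix also $K>0$, independent of $\epsilon$, such that
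\begin{equation}\label{K}
K\ge\frac{|k-1|}{k}\big(1+e^{kT/2}\big)\max\Big\{1+\sqrt K,\ \frac{1+\mu T}{2(1-a)}\Big\}.
\end{equation}
Every large enough $K$ will do. For $y>0$ define the following functions of $y$:
\begin{equation}\label{defs}
\begin{gathered}
\Gamma=\delta+y,\qquad G=\min\{1,\Gamma\},\qquad D=KGy,\qquad R=\sqrt{1+\nu\Gamma/y},\\
x=y\max\big\{(1-a)e^{-GT},\ e^{-GT}-aKG\big\},\qquad g=\frac{\delta+x}{1+x},\\
\sigma=A(1+R)\frac{y+D}{\delta+x},\qquad \ell=\min\Big\{\frac k4,\ \frac{gR}{1+R}\Big\},\qquad \Phi=ye^{-T\ell}.
\end{gathered}
\end{equation}
Note that $0<x\le y$ and $0<\ell\le g\le G$. The controller keeps track of one number $y$ for which the wild state is known to lie in
\[
\cB(y)\coloneqq\{(u,v)\in\mathbb R_+^2:\ v\le y,\ |u-v|\le D(y)\}.
\]
These regions increase with $y$. Whatever $\epsilon$ is, a state $(u,v)$ belongs to $\cB(y)$ for $y=\max\{1,v,|u-v|/K\}$, and the wild equilibrium belongs to $\cB(\ln\cN_F)$.

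\subsection{One release period}

Let $\psi\colon[0,T]\to(0,1+\mu T]$ be continuous and nondecreasing, with mean $1$. Fix $y>0$ and evaluate the functions \eqref{defs} at $y$. Assume that $s$ is continuous on $[0,T]$ and that
\begin{equation}\label{hyp}
(u,v)(0)\in\cB(y),\qquad s(t)\ge\sigma/\psi(t)\quad\text{on }[0,T].
\end{equation}
Put $m=g/(1+R)\le G/2$ and $\bar v(t)=y\exp\int_0^t(m\psi-g)$. Since $0\le\int_0^t\psi\le t$,
\begin{equation}\label{vbar}
ye^{-GT}\le\bar v(t)\le ye^{-\ell t}.
\end{equation}
We claim that the constraints
\begin{equation}\label{constraints}
v\le\bar v,\qquad |d|\le D,
\end{equation}
which hold at $t=0$, persist on $[0,T]$. Consider any time at which they hold. Then $u\le y+D$, and \eqref{hyp} gives
\begin{equation}\label{Ah}
Ah\le A(y+D)/s\le m\psi\,(1+x).
\end{equation}

If $v=\bar v$, then $X=v+ad\ge\max\{(1-a)v,\ v-aD\}\ge x$, by \eqref{vbar}. As $e^{-x}<1/(1+x)$, we obtain
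\[
q<\frac{1-\delta}{1+x}+m\psi=1-g+m\psi,
\]
that is, $v'<\bar v'$.

For the second constraint we bound $|q-1|v$ everywhere in \eqref{constraints}. By \eqref{q}, \eqref{Ah} and $X\ge(1-a)v$,
\[
(q-1)v\le m\psi\,\frac{(1+y)v}{1+(1-a)v}\le\frac{1+\mu T}{2(1-a)}\,Gy.
\]
In the other direction, $1-q\le\min\{1,\delta+y+KGy\}\le(1+\sqrt K)G$. The last inequality is clear if $G=1$. Otherwise $y\le G=\delta+y$, and the minimum is at most $G+\min\{1,KG^2\}\le G+\sqrt KG$. Condition \eqref{K} now yields
\begin{equation}\label{forcing}
|(k-1)(q-1)v|\le\frac{kD}{1+e^{kT/2}}<kD.
\end{equation}
By \eqref{dz}, $|d|$ has negative derivative whenever $|d|=D$.

Every active constraint in \eqref{constraints} thus has a strictly inward derivative, and the claim follows. Integrating the equation for $d$ with \eqref{forcing}, we get
\[
|d(T)|\le D\Big(e^{-kT}+\frac{1-e^{-kT}}{1+e^{kT/2}}\Big)=De^{-kT/2}\le De^{-2\ell T}\le D(\Phi(y)).
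\]
The last step uses $G(\alpha y)\ge\alpha G(y)$ for $0<\alpha\le1$. With \eqref{vbar}, this gives the next result.

\begin{prop}\label{prop:step}
Under \eqref{hyp}, we have $(u,v)(t)\in\cB(y)$ for $0\le t\le T$, and $(u,v)(T)\in\cB(\Phi(y))$.
\end{prop}

\subsection{Closed-loop and open-loop control}

Let $L=(e^{\mu T}-1)/(\mu T)$ and $\psi(t)=e^{\mu t}/L$. This function has mean $1$, and its maximum is $\mu T/(1-e^{-\mu T})\le1+\mu T$. Hence Proposition \ref{prop:step} applies to any period that starts in $\cB(y)$ with an impulsive release bringing $s$ to at least $L\sigma(y)$.

To estimate the speed, put $b=(1-a)e^{-T}$, so that $x\ge by$. The function $(\delta+x)/(1+x)$ is nondecreasing in $x$. Treating $by\le1$ and $by\ge1$ separately, we find $g\ge bG/2$. Therefore
\[
\ell(y)\ge c_0G(y),\qquad c_0\coloneqq\tfrac14\min\{k,b\}.
\]
A positive sequence with $y_{n+1}\le\Phi(y_n)$ thus satisfies $y_n\le y_0e^{-c_0\delta nT}$. Whatever $\delta$ is, it also decreases geometrically until $y_n\le1$, and from then on $1/y_{n+1}\ge1/y_n+c_0T$.

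To estimate the releases, let
\[
f(y)\coloneqq\frac{(1+R)y}{\Gamma}=j+\sqrt{j^2+\nu j},\qquad j=\frac{y}{\delta+y}.
\]
The function $f$ is nondecreasing and is at most $1+\sqrt{1+\nu}$. If $\delta>0$, then $f(y)\le2y/\delta+\sqrt{\nu y/\delta}$, so $\sum_nf(y_n)<\infty$. From $x\ge by$ and $y-x\le(T+K)Gy$ we get
\begin{equation}\label{xy}
1\le\frac{\Gamma}{\delta+x}\le\frac yx\le\min\Big\{\frac1b,\ 1+CG\Big\}.
\end{equation}
Consequently
\begin{equation}\label{sigma}
Af\le\sigma\le Af\,\min\Big\{\frac{1+K}{b},\ 1+CG\Big\}.
\end{equation}
Applying Proposition \ref{prop:step} to each period in turn, we reach the following statement.

\begin{thm}[Elimination with optional measurements]\label{th:law}
Let $0\le\epsilon\le\cN_F^{-1}$, $\tau>0$ and $\nu\ge0$, and let $K>0$ satisfy \eqref{K}. Let the initial wild state lie in $\cB(y_0)$. At each date $n\tau$, release
\begin{equation}\label{law}
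\tau\Lambda_n\ge\max\Big\{0,\ \frac{aL}{\beta\gamma}\,\sigma(y_n)-M_S(n\tau^-)\Big\}
\end{equation}
males. Take for $y_{n+1}$ any number in $(0,\Phi(y_n)]$ such that the wild state at the next date lies in $\cB(y_{n+1})$. Then the following hold.
\begin{itemize}
\item[(i)] The choice $y_{n+1}=\Phi(y_n)$, which needs no measurement, is always admissible.
\item[(ii)] During period $n$ we have $u,v\le(1+K)y_n$. Moreover $y_n=O(1/n)$ and $y_n\le y_0e^{-c_0\delta nT}$. The population is therefore eliminated. If $\epsilon<\cN_F^{-1}$, the convergence is exponential, with a rate bounded below independently of the initial state.
\item[(iii)] The right-hand side of \eqref{law} is bounded independently of $n$, of $\epsilon$ and of the initial state. If $\epsilon<\cN_F^{-1}$ and $\tau\Lambda_n\le aL\sigma(y_n)/(\beta\gamma)$ for all $n$, then $\sum_n\Lambda_n<\infty$.
\end{itemize}
\end{thm}

\begin{rem}
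A measurement serves only to lower $y_n$, and it may carry an error of known size. Measuring every $p$ periods, as in \cite[Theorems 2 and 3]{AD}, is one possible schedule. The bound in (iii) contrasts with the open-loop condition of \cite[Theorem 1]{AD}, which asks for releases of order $1/\delta$ at every date.
\end{rem}

\section{The least number of sterile males}

In this section $M(0),F(0)>0$ are fixed and $M_S(0^-)=0$. We consider either the class of $\tau$-impulsive protocols or the class of all protocols, with the corresponding value of $\chi$ in \eqref{chi}. Set
\[
Q\coloneqq\frac{\chi\,a\mu A}{\beta\gamma}=\frac{\chi\,\mu_SM_w^*\,(1-\epsilon)\cN_F}{\gamma\,\mu_F\ln\cN_F}.
\]
Given a target $0<y_*\le1$, define
\begin{equation}\label{V}
V(\epsilon,y_*)\coloneqq\inf\Big\{\frac{J(n_fT)}{Q}+\nu\,n_fT\ :\ v(n_fT)\le y_*\Big\},
\end{equation}
where the infimum is over the protocols of the class and over $n_f\in\mathbb N$. The cost in \eqref{V} is a weighted sum of the number of males and the duration. We will compare $V$ with
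\[
I(y_*)\coloneqq\int_{y_*}^\infty\frac{\big(1+\sqrt{1+\nu(\delta+y)/y}\,\big)^2}{(\delta+y)^2}\,dy,
\]
with an error of order
\[
\cE\coloneqq\ln\frac{3}{\delta+y_*}+\nu\ln\frac1{y_*}\ \ge\ \ln\frac32 .
\]
Introduce the weights
\[
\omega(y)\coloneqq\frac{y(1+R)^2}{\Gamma^2}=\frac{(\sqrt y+\sqrt{y+\nu\Gamma})^2}{\Gamma^2},\qquad \Omega\coloneqq\omega\Gamma,
\]
so that $I(y_*)=\int_{y_*}^\infty\omega\,dy/y$. Since $\nu=y(R^2-1)/\Gamma$, we have
\begin{equation}\label{identities}
f+\nu=\frac{\Omega R}{1+R},\qquad 2\sqrt{\omega y}=\Omega-\nu.
\end{equation}
The second expression for $\omega$ and the inequality $1+R\le2R$ give
\begin{equation}\label{weights}
\Big|\frac{y\omega'}{\omega}\Big|\le2,\qquad \Big|\frac{y\Omega'}{\Omega}\Big|\le1,\qquad \Omega\le4\Big(\frac y\Gamma+\nu\Big).
\end{equation}
In particular, for any fixed $Y\ge1$,
\begin{equation}\label{errors}
\int_{y_*}^{Y}\Omega\,\frac{dy}{y}\le C\cE,\qquad I(y_*)\le\frac{4\,(1+\nu\ln(1/y_*))}{\delta+y_*}+4\nu.
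\end{equation}

\subsection{Cost of the release law}\label{sec:upper}

Use the law of Theorem \ref{th:law}, with equality in \eqref{law} and with $y_0$ independent of $\epsilon$. Stop at the first $n_f$ for which $y_{n_f}\le y_*$. For $n\ge1$, \eqref{sigma} and the monotonicity of $f$ give
\[
s(nT^-)\ge e^{-\mu T}L\sigma(y_{n-1})\ge e^{-\mu T}LAf(y_n).
\]
As $(1-e^{-\mu T})L=\mu T\chi$, a second use of \eqref{sigma} shows that the amount added to $s$ in period $n$ is at most
\begin{equation}\label{amount}
\mu T\chi A\,f(y_n)\,\big(1+C\Gamma(y_n)\big).
\end{equation}

In the class of all protocols we use a continuous version of the law. At time $nT$ we raise $s$ to $\sigma(y_n)$ if it is lower, and we then release at the constant rescaled rate $\mu\sigma(y_n)$. Thus $s\ge\sigma(y_n)$ during period $n$, and Proposition \ref{prop:step} applies with $\psi=1$. For $n\ge1$ the amount added is at most $\mu T\sigma(y_n)+\max\{0,\sigma(y_n)-\sigma(y_{n-1})\}$. By \eqref{sigma} it is again bounded by \eqref{amount}, now with $\chi=1$.

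In both cases, period $n\ge1$ contributes at most $T(f(y_n)+\nu)(1+C\Gamma(y_n))$ to the cost. For $y\le y_0$, \eqref{xy} gives $\Gamma\le(1+C\Gamma)g$. Also $\Gamma\le(1+4\Gamma/k)\,k/4$. Hence $\Gamma R/(1+R)\le(1+C\Gamma)\ell$. By \eqref{identities} and \eqref{weights}, and because $\ell\le G$, the contribution is at most
\[
T\ell(y_n)\,\omega(y_n)\big(1+C\Gamma(y_n)\big)\le\int_{\Phi(y_n)}^{y_n}(\omega+C\Omega)\,\frac{dy}{y}.
\]
For $1\le n\le n_f-2$, the intervals $(\Phi(y_n),y_n)$ are disjoint and lie in $(y_*,y_0)$. The first and the last period cost at most $C$ each. By \eqref{errors},
\begin{equation}\label{upper}
\frac{J(n_fT)}{Q}+\nu n_fT\le I(y_*)+C\cE .
\end{equation}

\subsection{One period of an arbitrary protocol}

Now take any protocol of the class, and assume $\delta\le\frac12\min\{1,k\}$. Write $\langle\cdot\rangle$ for the mean over $[nT,(n+1)T]$, and put
\begin{gather*}
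v_n=v(nT),\qquad \Gamma_n=\delta+v_n,\qquad \zeta_n=|z(nT)-1|,\qquad \lambda_n=\ln\frac{v_n}{v_{n+1}},\\
H_n=A\langle h\rangle,\qquad S_n=\frac{\langle s\rangle}{\chi A},\qquad E_n=\Gamma_n+H_n+\zeta_n.
\end{gather*}
Proposition \ref{prop:apriori} gives $E_n\le C$, and \eqref{balance} gives
\begin{equation}\label{costS}
\frac{J(n_fT)}{Q}+\nu n_fT\ge\sum_{n<n_f}T(S_n+\nu).
\end{equation}

During period $n$ we have $e^{-T}\le v/v_n\le e^{\cN_FT}$, so $X\le Cv_n$. By \eqref{q}, $\langle|q-1|\rangle\le C(\Gamma_n+H_n)$. Integrating the equations for $\ln v$ and $z$, we find
\begin{equation}\label{drift}
|\lambda_n|\le C(\Gamma_n+H_n),\qquad \zeta_{n+1}\le e^{-kT}\zeta_n+C(\Gamma_n+H_n).
\end{equation}
The same integration gives $|v/v_n-1|+|z-1|\le CE_n$ throughout the period. Hence
\begin{equation}\label{frozen}
|u-v_n|+|X-v_n|\le Cv_nE_n
\end{equation}
there. Next we integrate the upper bound in \eqref{q}. Using $e^{-X}\ge1-Cv_n$ and \eqref{frozen}, or else $e^{-X}\ge1/C$, we get the two estimates
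\begin{equation}\label{progress}
\lambda_n\le T(\Gamma_n-H_n)+C\Gamma_nE_n,\qquad \lambda_n\le C\Gamma_n-H_n/C.
\end{equation}

Finally we relate $H_n$ to $S_n$. Let $u_-$ be the minimum of $u$ over the period and let $h_-=u_-/(u_-+s)\le h$. For any protocol, Jensen's inequality gives $\langle h\rangle\ge u_-/(u_-+\langle s\rangle)$, that is,
\[
\langle h\rangle\langle s\rangle\ge u_-(1-\langle h\rangle).
\]
For a $\tau$-impulsive protocol, $s$ is a multiple of $e^{-\mu t}$ on the period. If it is not zero, then $\langle s\rangle\langle1/s\rangle=\chi$ and $\sup h_-\le e^{\mu T}\inf h_-\le e^{\mu T}\langle h\rangle$. Averaging $h_-=u_-(1-h_-)/s$ yields
\[
\langle h\rangle\langle s\rangle\ge\chi\,u_-\big(1-e^{\mu T}\langle h\rangle\big).
\]
This also holds if $s$ vanishes on the period, since then $h=1$. With \eqref{frozen}, we conclude that in both classes
\begin{equation}\label{HS}
H_nS_n\ge v_n(1-CE_n).
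\end{equation}

\subsection{Lower bound and optimality}

We look for a potential that decreases, in one period, by no more than the cost of that period. We will choose a large $B_1$, then a large $B$, and last a small $v_*>0$ with
\[
v_*<\min\{v(0),\tfrac12,\tfrac k2\},\qquad 4Be^{\cN_FT}v_*\le1.
\]
Until these choices are made, the constants $C$ do not depend on them. Define
\[
w=(1-B\Gamma)^2\omega,\qquad W(v)=\int_{y_*}^{v}w\,\frac{dy}{y},\qquad P_n=W(v_n)-B_1\Omega_n\zeta_n,
\]
where $\omega_n,\Omega_n,w_n$ denote values at $v_n$. We claim that
\begin{equation}\label{potential}
P_n-P_{n+1}\le T(S_n+\nu)\qquad\text{whenever }\Gamma_n\le2v_*.
\end{equation}

Let $\Gamma_n\le2v_*$. For $y$ between $v_n$ and $v_{n+1}$ we have $B\Gamma(y)\le1/2$, so $\omega/4\le w\le\omega$ and $|yw'/w|\le4$. By the mean value theorem,
\begin{equation}\label{mvt}
W(v_n)-W(v_{n+1})=\lambda_n\tilde w,\qquad e^{-4|\lambda_n|}\le\tilde w/w_n\le e^{4|\lambda_n|}.
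\end{equation}
Also $\Omega_{n+1}\le e^{|\lambda_n|}\Omega_n$, by \eqref{weights}. As $E_n$ is bounded, \eqref{drift} gives
\begin{equation}\label{corrector}
\Omega_{n+1}\zeta_{n+1}-\Omega_n\zeta_n\le\Omega_n\big[-(1-e^{-kT})\zeta_n+C(\Gamma_n+H_n)\big].
\end{equation}
The second estimate in \eqref{progress} provides a constant $B_0\ge1$, independent of $B_1,B,v_*$, such that $H_n\ge B_0\Gamma_n$ implies $\lambda_n\le-H_n/B_0$. There are two cases.

\medskip\noindent\emph{Case 1: $H_n\ge B_0\Gamma_n$.} The female population grows during the period. From \eqref{mvt} and \eqref{corrector},
\[
P_n-P_{n+1}\le\omega_nH_n\big(-1/C+CB_1\Gamma_n\big).
\]
This is nonpositive if $v_*$ is small enough in terms of $B_1$.

\medskip\noindent\emph{Case 2: $H_n<B_0\Gamma_n$.} Now $|\lambda_n|\le C\Gamma_n$ and $E_n\le C\Gamma_n+\zeta_n$. By \eqref{mvt} and the first estimate in \eqref{progress},
\[
W(v_n)-W(v_{n+1})\le Tw_n(\Gamma_n-H_n)+C\Omega_n(\Gamma_n+\zeta_n).
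\]
The inequality of arithmetic and geometric means, together with \eqref{HS} and \eqref{identities}, gives
\[
S_n+w_nH_n\ge2\sqrt{w_nv_n}\,(1-CE_n)\ge(1-B\Gamma_n)\Omega_n-\nu-C\Omega_nE_n.
\]
(The first inequality is trivial if $CE_n\ge1$.) We subtract this from $w_n\Gamma_n=(1-B\Gamma_n)^2\Omega_n$ and use $B\Gamma_n\le1/2$, to obtain
\[
w_n(\Gamma_n-H_n)\le S_n+\nu-\tfrac12B\,\Omega_n\Gamma_n+C\Omega_nE_n.
\]
Combining these bounds with \eqref{corrector},
\[
P_n-P_{n+1}\le T(S_n+\nu)+\Omega_n\Big[\big(C-B_1(1-e^{-kT})\big)\zeta_n+\big(C(1+B_1)-\tfrac12TB\big)\Gamma_n\Big].
\]
Choose $B_1$ so that the coefficient of $\zeta_n$ is negative, and $B$ so that the coefficient of $\Gamma_n$ is negative. Then choose $v_*$ as required above. This proves \eqref{potential}.

\medskip
From here on, $C$ may depend on $B_1,B,v_*$. If $\delta+y_*>e^{-T}v_*$, then $I(y_*)\le C\cE$ by \eqref{errors}, and the bound $V\ge I(y_*)-C\cE$ is trivial. So let $\delta+y_*\le e^{-T}v_*$, which implies our assumption $\delta\le\frac12\min\{1,k\}$.

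Suppose that $v_{n_f}\le y_*$. Let $i<n_f$ be the last index with $v_i>v_*$; it exists because $v(0)>v_*$. Then \eqref{potential} holds for $i<n<n_f$, and $e^{-T}v_*\le v_{i+1}\le v_*$. Also $P_{n_f}\le0$. Summing \eqref{potential} and using $w\ge\omega-2B\Omega$ and \eqref{errors}, we get
\[
\sum_{n<n_f}T(S_n+\nu)\ge P_{i+1}\ge W(e^{-T}v_*)-C\ge I(y_*)-C\cE.
\]
Together with \eqref{costS} and \eqref{upper}, this proves our main result.

\begin{thm}[Optimal cost up to a logarithmic remainder]\label{th:cost}
Fix the parameters other than $\epsilon$, with $\cN_F>1$. Fix $\tau>0$, $\nu\ge0$ and $M(0),F(0)>0$, and let $M_S(0^-)=0$. For each of the two classes of protocols there is a constant $C$ such that
\[
|V(\epsilon,y_*)-I(y_*)|\le C\cE\qquad\text{for all }0\le\epsilon\le\cN_F^{-1},\quad 0<y_*\le1.
\]
The law of Subsection \ref{sec:upper} has cost at most $I(y_*)+C\cE$, whichever measurements it uses, and also if it uses none.
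\end{thm}

The remainder is negligible as $\delta+y_*\to0$. Indeed, $(1+R)^2\ge R^2$ gives
\[
I(y_*)\ge\frac1{\delta+y_*}+\nu\int_{y_*}^{\sqrt{y_*}}\frac{dy}{y(\delta+y)}\ge\frac{1}{\delta+y_*}+\frac{\nu\ln(1/y_*)}{2(\delta+\sqrt{y_*})},
\]
so $\cE/I(y_*)\to0$.

For $\nu=0$ we have $I(y_*)=4/(\delta+y_*)$. A protocol that achieves elimination reaches every target, and our law does not depend on the target. Letting $y_*\to0$ in Theorem \ref{th:cost}, we obtain the next result.

\begin{thm}[The cost of elimination]\label{th:elim}
In the setting of Theorem \ref{th:cost}, let $J_{\min}(\epsilon)$ be the infimum of the total release over the protocols of the class that achieve elimination.
\begin{itemize}
\item[(i)] For $0\le\epsilon<\cN_F^{-1}$,
\[
J_{\min}(\epsilon)=\frac{4Q}{\delta}+O\Big(\ln\frac2\delta\Big),
\]
which is \eqref{main}. The total release of the law of Subsection \ref{sec:upper}, run indefinitely with $\nu=0$, satisfies the same estimate.
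\item[(ii)] For $\epsilon=\cN_F^{-1}$, elimination is possible with bounded releases, but it requires an infinite total. The least total needed to reach the target $y_*$ is $4Q/y_*+O(\ln(2/y_*))$.
\end{itemize}
\end{thm}

\begin{rem}[Comparison with the continuous feedback laws]\label{rem:compare}
The nonlinear law of \cite[Proposition 3]{AD} reads $s\ge\kappa(X)u$ in our variables, where
\[
\kappa(X)=\frac{\cN_Fe^{-X}-1+\vartheta}{1-\vartheta-(1-\delta)e^{-X}},\qquad 0<\vartheta<\delta,
\]
and the linear law is $s\ge\kappa(0)u$. Let $\delta$ be small, so that Proposition \ref{prop:apriori}(ii) applies.

Under the linear law, $s\ge v/(C\delta)$. Since $-v'\le v(\delta+Cv)$ and $v\to0$, we have $\int_0^\infty v\ge C^{-1}\ln(1/\delta)$.

Under the nonlinear law at its prescribed level $s=\max\{\kappa(X),0\}u$, there is a constant $\hat v\in(0,v(0))$ such that $q=1-\vartheta$ and $s\ge1/C$ while $\delta\le v\le\hat v$. Crossing this range takes a time at least $\delta^{-1}\ln(\hat v/\delta)$.

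By \eqref{balance}, both laws use at least $C^{-1}\delta^{-1}\ln(1/\delta)$ males, for every choice of $\vartheta$. The optimum is of order $\delta^{-1}$.
\end{rem}

\subsection{Equal male and female death rates}

One case can be solved for every $\epsilon<\cN_F^{-1}$, because the wild population is then described by one variable, as in the reduced model of \cite{ADPV}. Let $k=1\le\mu$, start from the wild equilibrium, and allow all protocols. By \eqref{dz} and $q\le\cN_Fe^{-X}$, we have $u=v\le\ln\cN_F$ at all times. Put
\[
\xi=\sqrt{\frac{\cN_F-e^v}{A}},\qquad \xi_*=\sqrt{\frac{\cN_F-1}{(1-\epsilon)\cN_F}}<1.
\]
Then $\xi(0)=0$, and elimination means $\xi\to\xi_*$. From $(\xi^2)'=v(1-\xi^2-h)$ and $s=v(1/h-1)$ we get
\[
s-\frac{(\xi^2)'}{(1-\xi)^2}=\frac{v\,(h-1+\xi)^2}{h(1-\xi)^2}\ge0.
\]
Elimination therefore requires $\int_0^\infty s\ge\int_0^{\xi_*}2\xi(1-\xi)^{-2}\,d\xi$.

To achieve equality, solve $\xi'=\frac12(1-\xi)\ln(\cN_F-A\xi^2)$ with $\xi(0)=0$. The solution increases to $\xi_*$. The functions $u=v=\ln(\cN_F-A\xi^2)$ and $s=v\xi/(1-\xi)$ satisfy \eqref{uv} with $h=1-\xi$. Since $v'\ge-v$ and $\xi$ increases, $s'+\mu s\ge(\mu-1)s\ge0$, so $s$ comes from a protocol. Finally $s(0)=0$ and $s\to0$, and \eqref{balance} gives the total.

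\begin{prop}\label{prop:exact}
Assume $\mu_M=\mu_F\le\mu_S$ and $0\le\epsilon<\cN_F^{-1}$, and start from the wild equilibrium with no sterile males. Among all protocols, the least total release that achieves elimination is attained and equals
\[
\frac{2\mu_SM_w^*}{\gamma\mu_F\ln\cN_F}\Big(\frac{\xi_*}{1-\xi_*}+\ln(1-\xi_*)\Big).
\]
\end{prop}

\begin{rem}
Since $\xi_*^2=1-\delta/A$, this value is $4Q/\delta-\frac{2a\mu}{\beta\gamma}\ln(1/\delta)+O(1)$. For unrestricted releases, the order of the remainder in Theorem \ref{th:elim} thus cannot be improved in general.
\end{rem}

\section{Numerical illustration}

We evaluate the leading term of \eqref{main} with the \emph{Aedes albopictus} values of \cite{AD}: $\cN_F=49.95$, $M_w^*=6000$ per hectare, $\gamma=0.91$, and daily death rates $\mu_F=1/15$ and $\mu_S=1/8.5$. The threshold is $\epsilon\approx0.02$.

We find $\chi\approx1.06$ for $\tau=7$ and $\chi\approx1.25$ for $\tau=14$. In the limit $\epsilon\uparrow\cN_F^{-1}$, the best weekly program thus needs about $6\%$ more males than the best unrestricted one, and the best fortnightly program about $25\%$ more.

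For weekly releases, $4Q/\delta$ is about $2.5\times10^6$ males per hectare at $\epsilon=0.015$, and about $1.2\times10^7$ at $\epsilon=0.019$. At $\epsilon=0.015$, the weekly nonlinear controls simulated in \cite{AD} use $3.4\times10^6$ males with weekly measurements, and $4.5\times10^6$ with a measurement every four weeks. This comparison is only indicative, since we have not evaluated the constant in the remainder.

\section{Conclusion}

In the model of \cite{AD}, a positive wild population can be eliminated exactly when $\epsilon\le\cN_F^{-1}$, and with finitely many sterile males exactly when $\epsilon<\cN_F^{-1}$. Near the threshold the least total grows like $1/(1-\epsilon\cN_F)$, with the constant given in \eqref{main}. This growth does not force large individual releases, since an asymptotically optimal law keeps them bounded and runs for longer. When the parameters and a bound on the initial state are known, measurements do not lower the leading term.

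The constants in our law are conservative. We do not claim that it is cheaper or faster than the impulsive laws of \cite{AD} for every $\epsilon$. Away from the threshold, we have determined the exact optimum only in the case of Proposition \ref{prop:exact}. It would also be useful to know the least cost when $\epsilon$ is uncertain, a situation in which measurements may matter at leading order.

\end{document}
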